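# The Optimal Leading Constant in the Chain Rule for Gaussian Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much the Gaussian complexity of a set can grow under a Lipschitz map chosen from a class after the noise is seen. Maurer's chain rule bounds the result by a multiple of the original complexity, plus a cost for the class. The original proof gives large, unspecified constants, and Maurer asked how to reduce them. We determine the optimal leading constant. The infimum of its admissible values is $\sqrt2$ in Maurer's formulation, and $1$ when the class is controlled on the convex hull of the set. More generally, it is $\sqrt{1+1/q}$ when the class is controlled on averages of at most $q$ points. The proof combines Gaussian interpolation with a finite version of the duplication property from spin glass theory. As an application, we obtain the sharp coefficient for the cost of the task-specific input layers of a multi-task network with a shared core.

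## 1 Introduction

Many learning models are compositions of maps, each selected from its own class, and their statistical analysis rests on separating the contributions of the layers. For instance, D'Eramo et al. (2020) place a shared core between task-specific input layers and task-specific heads. They isolate the cost of each block by applying the chain rule of Maurer (2016) twice. The constant multiplying the cost of the input layers is therefore paid twice, and this cost does not decrease with the number of tasks.

If the upper layers were known in advance, the Sudakov–Fernique inequality would give the same term with constant one. It is natural to wonder whether learning them really inflates the complexity of what lies below. Maurer (2016, Remark 2 after Theorem 2) regards the size of the constants as a major shortcoming of the chain rule. He asks for a proof that gives smaller constants and avoids majorizing measures.

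Recent Bayesian arguments (Zadik, 2026; Khribch & Chérief-Abdellatif, 2026) compare sub-Gaussian and Gaussian processes with constant $2e$. We check that they extend to the chain rule, which answers the question as literally posed. However, they do not identify the true constant. This paper makes two contributions.

1. We show that the infimum of the admissible leading constants is $\sqrt{1+1/q}$ when the class is controlled on averages of at most $q$ points. Maurer's formulation is the case $q=1$. Classes controlled on a whole Euclidean space, such as network layers, fall under $q=\infty$.
2. We apply the result layer by layer, in the manner of D'Eramo et al. (2020). At any fixed depth, the complexity of the bottom layer is multiplied only by the product of the Lipschitz constants and by $1+\varepsilon$. The remaining cost of learning the upper layers is additive.

## 2 Preliminaries

Norms are Euclidean, and $\gamma$ is a standard Gaussian vector of the appropriate dimension. For a set $Y$, let $D(Y)$ be its diameter and $G(Y)=\mathbb E\sup_{y\in Y}\langle\gamma,y\rangle$ its Gaussian complexity. For a class $\mathcal F$ of maps from a set $\Omega$ to a Euclidean space, let $L(\mathcal F,\Omega)$ be the largest Lipschitz constant of its members, and let

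$$R(\mathcal F,\Omega)=\sup_{y\ne y'\in\Omega}\mathbb E\sup_{f\in\mathcal F}\frac{\langle\gamma,f(y)-f(y')\rangle}{\|y-y'\|}.$$

This is the quantity written $O(\mathcal F)$ by D'Eramo et al. (2020). We set $\mathcal F(Y)=\{f(y):f\in\mathcal F,\ y\in Y\}$. Both $Y$ and $\mathcal F$ are taken finite and nonempty. The upper bounds extend to infinite sets and classes by taking suprema over finite subsets.

For $q\in\{1,2,\dots,\infty\}$, let $Y^{(q)}$ be the set of averages of finite lists of at most $q$ points of $Y$, with repetitions allowed, and let

$$\kappa_q=\sqrt{1+1/q}.$$

Thus $Y^{(1)}=Y$ and $\kappa_1=\sqrt2$, while $Y^{(\infty)}$ lies in the convex hull of $Y$ and $\kappa_\infty=1$.

We use four standard facts (Ledoux, 2001; Boucheron et al., 2013; Talagrand, 2014). The constants $C_S,C_T\ge1$ are universal.

* **(F1) Concentration.** If $X$ is an $\ell$-Lipschitz function of $\gamma$, then $\mathbb Ee^{t(X-\mathbb EX)}\le e^{t^2\ell^2/2}$ for all real $t$. The same holds if $\gamma$ is replaced by a vector with density $e^{-V}$, where $\nabla^2V\succeq\mathrm{Id}$. For $N$ such variables, $\mathbb E\max_iX_i\le\max_i\mathbb EX_i+\ell\sqrt{2\ln N}$.
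* **(F2) Contraction.** If $f$ is $L$-Lipschitz, then $G(f(Y))\le L\,G(Y)$. Also, $D(Y)\le\sqrt{2\pi}\,G(Y)$.
* **(F3) Sudakov minoration.** For $\alpha>0$, the set $Y$ contains an $\alpha$-net $S$ with $\ln|S|\le C_SG(Y)^2/\alpha^2$.
* **(F4) Majorizing measures.** There are successively finer partitions $\mathcal A_n$ of $Y$ with $|\mathcal A_n|\le2^{2^n}$ and $\sum_{n\ge0}2^{n/2}D(A_n(y))\le C_TG(Y)$ for every $y\in Y$. Here $A_n(y)$ is the cell containing $y$.

## 3 Theoretical analysis

We first recall the known chain rule, then give its optimal form and the comparison inequality behind it. The proofs are in Appendix A.

### 3.1 Chain rule with explicit constants

**Theorem 1** (Theorem 2 of Maurer, 2016). *There are universal constants $C_1,C_2$ such that, for all $Y$, $\mathcal F$ and $y_0\in Y$,*

$$G(\mathcal F(Y))\le C_1\,L\,G(Y)+C_2\,R\,D(Y)+G(\mathcal F(y_0)),\tag{1}$$

*where $L=L(\mathcal F,Y)$ and $R=R(\mathcal F,Y)$.*

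The next statement records what recent methods give.

**Proposition 2.** *Theorem 1 holds with $C_1=2e$ and $C_2=1+e^2$.*

**Remarks.** The proof does not use (F4). The Bayesian approach and the value $2e$ come from Khribch & Chérief-Abdellatif (2026), who treat centered processes with sub-Gaussian increments. We only add the control of the drift measured by $R$.

### 3.2 Optimal chain rule

**Theorem 3.** *For every $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon$ with the following property. Let $q\in\{1,2,\dots,\infty\}$ and let $\mathcal F$ be a class of maps defined on $Y^{(q)}$. Put $L=L(\mathcal F,Y^{(q)})$ and $R=R(\mathcal F,Y^{(q)})$. Then, for every $y_0\in Y$,*

$$G(\mathcal F(Y))\le(\kappa_q+\varepsilon)\,L\,G(Y)+C_\varepsilon\,R\,D(Y)+G(\mathcal F(y_0)).\tag{2}$$

*One can take $C_\varepsilon\le\exp(\exp(C/\varepsilon))$, with $C$ universal.*

**Theorem 4.** *Fix $q\in\{1,2,\dots,\infty\}$. Suppose that (1) holds for all $Y$, $\mathcal F$ and $y_0$, with $L$ and $R$ computed on $Y^{(q)}$ and with some finite $C_2$. Then $C_1\ge\kappa_q$.*

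**Remarks.** For $q=1$, Theorem 3 has exactly the hypotheses of Theorem 1, so the infimum of the admissible values of $C_1$ there is $\sqrt2$. In applications, $L$ and $R$ are usually bounded on the whole space, and then the infimum is $1$. The constant $C_\varepsilon$ does not depend on $q$, on the dimensions or on the cardinalities.

### 3.3 Single-scale comparison

Theorem 3 follows by applying the next lemma at every node of a tree. The arbitrary offsets $c_y$ allow these applications to be combined without a further multiplicative loss.

**Lemma 5.** *For $\delta\in(0,1/2]$ there is $K_\delta\in[1,\exp(\delta^{-C})]$, with $C$ universal, such that the following holds. Let $Y$ lie in the unit ball. Let $\mathcal F$ consist of $1$-Lipschitz maps from $Y^{(q)}$ into the unit ball, with $G(\mathcal F(m))\le W$ for all $m\in Y^{(q)}$. If $\lambda\ge K_\delta(1+W)$ and $\ln|Y|\le\lambda^2$, then for all real numbers $(c_y)_{y\in Y}$,*

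$$\mathbb E\max_{y\in Y,\,f\in\mathcal F}\big[c_y+\langle\gamma,f(y)\rangle\big]\le\mathbb E\max_{y\in Y}\big[c_y+\kappa_q\langle\gamma,y\rangle\big]+\delta\lambda.$$

**Final remarks.** The Sudakov–Fernique inequality would require $\|f(y)-f'(y')\|\le\kappa_q\|y-y'\|$ for all pairs, which fails in general when $f\ne f'$. Its proof by interpolation needs this only for most pairs drawn from a Gibbs measure. After a small perturbation of that measure, a likely violation can be duplicated many times. This produces more well-separated points in a ball than Euclidean geometry permits.

### 3.4 Discussion

The value $\kappa_q$ has a geometric meaning. Consider many points at mutual distance $r$. Each is at distance $\kappa_qr/\sqrt2$ from the average $m$ of $q$ others, so its images under $1$-Lipschitz maps lie within that distance of the small set $\mathcal F(m)$. A ball of this radius can hold many points at mutual distance $\kappa_qr$, but only a bounded number at any larger distance.

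Theorem 3 has three limitations. It uses (F4). Its constant $C_\varepsilon$ is too large for numerical work, for which Proposition 2 is preferable. Finally, it does not decide whether the infimum $\kappa_q$ is attained with a finite $C_2$.

## 4 Composing and sharing layers

In this section, $L$ and $R$ are computed on the whole input space of each class.

**Corollary 6.** *Let $\mathcal F_1,\dots,\mathcal F_J$ have constants $L_j,R_j$. Let $Y_j=\mathcal F_j(Y_{j-1})$ and $y_j\in Y_j$. Then, for $\varepsilon\in(0,1]$,*

$$\frac{G(Y_J)}{1+\varepsilon}\le\Big(\prod_{j=1}^JL_j\Big)G(Y_0)+\sum_{j=1}^J\Big(\prod_{l>j}L_l\Big)\Big[C_{\varepsilon/(2J)}R_jD(Y_{j-1})+G(\mathcal F_j(y_{j-1}))\Big].$$

Iterating Theorem 1 would multiply the first term by $C_1^J$. Corollary 6 replaces this factor by $1+\varepsilon$. It is intended for fixed depth, since the constant in the other terms grows quickly with $J$.

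Now consider the architecture $f_t\circ h\circ w_t$ of D'Eramo et al. (2020). There are $T$ tasks, and task $t$ has inputs $\mathbf x_t=(x_{t1},\dots,x_{tn})$. The input layer $w_t\in\mathcal W_t$ and the real-valued head $f_t\in\mathcal F$ are specific to the task, while $h\in\mathcal H$ is shared. Let $L_{\mathcal H},R_{\mathcal H}$ refer to the pointwise action of $\mathcal H$ on $nT$ points, and $L_{\mathcal F},R_{\mathcal F}$ to that of $\mathcal F$ on $n$ points. Let $S\subset\mathbb R^{nT}$ be the set of all output vectors $(f_t(h(w_t(x_{ti}))))_{t,i}$.

**Corollary 7.** *Assume that $0\in\mathcal W_t$ and $\|w(x_{ti})\|\le b$ for all $t$, $i$ and $w\in\mathcal W_t$. Assume also that every member of $\mathcal H$ and $\mathcal F$ maps $0$ to $0$. Then, for $\varepsilon\in(0,1]$,*

$$\frac{G(S)}{nT}\le(1+\varepsilon)\frac{L_{\mathcal F}L_{\mathcal H}}{nT}\sum_{t=1}^TG(\mathcal W_t(\mathbf x_t))+4C_{\varepsilon/4}\,b\left(\frac{L_{\mathcal F}R_{\mathcal H}}{\sqrt{nT}}+\frac{L_{\mathcal H}R_{\mathcal F}}{\sqrt n}\right).$$

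Up to $1+\varepsilon$, the first term is the bound that (F2) gives when the core and the heads are known. Its coefficient cannot be less than one, as scalar features with identity maps show.

## 5 Related works

Theorem 1 is due to Maurer (2016), who derives it from generic chaining and (F4). It is the basis of the multi-task bounds of Maurer et al. (2016) and D'Eramo et al. (2020). Pinto et al. (2024) iterate it for low-rank networks, and Bednorz et al. (2026) use it for Hanson–Wright inequalities. Chu & Raginsky (2023) prove a version for Bernoulli processes, and Tripuraneni et al. (2020) give a different chain rule with a logarithmic factor. None of these works identifies the leading constant.

Explicit constants have come from information theory. Building on Liu (2025), Zadik (2026) bounds an integrated Bayes risk by twice the Gaussian complexity. Khribch & Chérief-Abdellatif (2026) obtain comparison constants $2\sqrt2$ for sub-Gaussian vectors and $2e$ for sub-Gaussian increments. Those results use only moment bounds on the process being compared. Our argument uses its Gaussian structure throughout.

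The interpolation is that of Chatterjee (2005). Perturbing a Gibbs measure to exclude pairs that spoil an interpolation is the idea of Talagrand's positivity principle (Talagrand, 2003; Panchenko, 2007). Duplicating samples until Euclidean geometry is contradicted is the method of Panchenko (2013, Theorem 4), and the reweighting in Lemma 8 is modeled on his proof. Jagannath (2017) gives related results for finite systems, and arXiv:2612.20278 uses such tools for a matrix Gordon inequality. We need duplication for exponentially unlikely events that depend on more than the overlaps, so we prove that version directly.

## 6 Conclusion

We have shown that the optimal leading constant in the Gaussian chain rule, understood as an infimum, is $\sqrt2$ in its original form and $1$ on convex domains. The values $\sqrt{1+1/q}$ interpolate between the two. In particular, learning the upper layers of a network of fixed depth has an additive cost, up to a factor arbitrarily close to one. The best dependence of $C_\varepsilon$ on $\varepsilon$ remains open.

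## A Proofs

### A.1 Explicit constants

**Proof of Proposition 2.** The case $L=0$ is trivial, so rescale to $L=1$. Let $X_y=\max_f\langle\gamma,f(y)\rangle$, and let $\hat y$ maximize $X_y$. With an independent Brownian motion $B$, set $U_s=s^2\hat y+B_{s^2}$. Define

$$d(s)^2=\mathbb E\|\hat y-\mathbb E[\hat y\mid U_s]\|^2,$$

and let $I(s)$ be the mutual information between $\hat y$ and $U_s$. The function $d$ is nonincreasing and tends to zero, and $\sqrt2\,d(0)\le D(Y)$. We use two known results:

$$I(s)=\int_0^su\,d(u)^2\,du,\qquad \mathcal M:=\int_0^\infty d(s)^2ds\le2G(Y).$$

The first is due to Guo et al. (2005). The second holds for every prior on $Y$ (Zadik, 2026; Khribch & Chérief-Abdellatif, 2026, Theorem 1 and Lemma 2). The first implies $\int_0^\infty I(s)s^{-2}ds=\mathcal M$, and $I(as)\le a^2I(s)$ for $a\ge1$.

Since $X_y-X_{y'}\le\max_f\langle\gamma,f(y)-f(y')\rangle$, fact (F1) gives, for $t>0$,

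$$\mathbb E\exp\big(t(X_y-X_{y'})-tR\|y-y'\|-t^2\|y-y'\|^2/2\big)\le1.$$

Draw $\tilde y_s$ from the posterior given $U_s$, with fresh randomness at each level used. For $s<s'$, the draws $\tilde y_s,\tilde y_{s'}$ are independent and identically distributed given $U_s$. Hence $\mathbb E\|\tilde y_s-\tilde y_{s'}\|^2=2d(s)^2$. By data processing, the information between this pair and $\gamma$ is at most $I(s')$. The Donsker–Varadhan inequality, optimized over $t$, yields

$$\mathbb E[X_{\tilde y_{s'}}-X_{\tilde y_s}]\le\sqrt2R\,d(s)+2d(s)\sqrt{I(s')}.\tag{3}$$

In the same way, $\mathbb EX_{\tilde y_s}\le G(\mathcal F(y_0))+RD(Y)+D(Y)\sqrt{2I(s)}$.

Fix $a=e^2$ and $\theta>0$, and write $d_k=d(\theta a^k)$ and $I_k=I(\theta a^k)$. Starting from level $0$, move from level $j$ to the first $k>j$ with $d_k\le(1-1/a)d_j$. For $j<l<k$ we have $d_j-d_l\le d_j/a$, and therefore

$$d_j\sqrt{I_{l+1}}\le d_l\sqrt{I_{l+1}}+d_j\sqrt{I_l}.$$

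It follows that $d_j\sqrt{I_k}\le\sum_{l=j}^{k-1}d_l\sqrt{I_{l+1}}$. The values $d_j$ at the visited levels sum to at most $a\,d(0)$.

Sum (3) over these moves, noting that $\tilde y_s\to\hat y$ in probability as $s\to\infty$. Then replace $\theta$ by $\theta a^{-j}$ and let $j\to\infty$. We obtain

$$G(\mathcal F(Y))\le G(\mathcal F(y_0))+(1+a)RD(Y)+2\sum_{k\in\mathbb Z}d(\theta a^k)\sqrt{I(\theta a^{k+1})}.$$

Average over $\ln\theta$ uniform on $[0,\ln a]$. By Cauchy–Schwarz, the last term becomes

$$\frac2{\ln a}\int_0^\infty d(s)\sqrt{I(as)}\,\frac{ds}s\le\frac{2\sqrt a}{\ln a}\mathcal M\le2e\,G(Y).\qquad\square$$

### A.2 Duplication

Let $\mathcal I$ be a finite set, with real numbers $c_i$ and vectors $x_i$ for $i\in\mathcal I$. For $\beta>0$ and a standard Gaussian vector $\xi$, define the Gibbs measure

$$p_\xi(i)\propto\exp\big(\beta(c_i+\langle\xi,x_i\rangle)\big).$$

Given $\xi$, let $\sigma_1,\sigma_2,\dots$ be independent samples from $p_\xi$. We write $\mathbb P$ for the joint law, and $\sigma_{1:a}=(\sigma_1,\dots,\sigma_a)$.

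Fix $\alpha,\zeta\in(0,1]$, an integer $k\ge1$ and $\Lambda>0$. Put $\omega=\alpha/k$ and $\tau=\zeta/(16k)$. Let $d$ be a pseudometric on $\mathcal I$. We need two definitions.

* The pseudometric $d$ is *resolved* if, for every $\varrho\in[\omega,2]$ and $j\in\mathcal I$, there is $v_j$ with $\|v_j\|\le\Lambda$ such that $\psi_j(i)=\langle v_j,x_i\rangle$ takes values in $[0,1]$ and satisfies
$$\psi_j(i)\ge1-\tau\ \text{ if }d(i,j)\le\varrho-\omega,\qquad\psi_j(i)\le\tau\ \text{ if }d(i,j)\ge\varrho.$$
* A *$\varrho$-pattern of order $a$* is a deterministic family $(B_A)_{A\in\mathcal I^a}$ of possibly empty subsets of $\mathcal I$, such that every $j\in B_A$ is at distance at least $\varrho$ from all entries of $A$ and satisfies
$$\mathbb P\big(d(\sigma_1,\sigma_2)\ge\varrho\mid\sigma_1=j\big)\ge\zeta.\tag{4}$$

**Lemma 8.** *Let $d$ be resolved, let $\varrho\in[\alpha,2]$, and let $(B_A)$ be a $\varrho$-pattern of order $a\le k$. Suppose that*

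$$\mathbb P(\sigma_{a+1}\in B_{\sigma_{1:a}})\ge e^{-u},\qquad u\ge3,\qquad(16/\zeta)^ku\le\Big(\frac{\beta\zeta}{8\Lambda}\Big)^2.$$

*Then for each $1\le l\le k$, with probability at least $\exp(-(16/\zeta)^ku)$, the samples $\sigma_{a+1},\dots,\sigma_{a+l}$ all lie in $B_{\sigma_{1:a}}$ and have pairwise distances at least $\varrho-\alpha$.*

**Proof.** We first prove a single step. Consider a $\varrho$-pattern with $\varrho\in[\omega,2]$ and order $a\le2k-1$. Suppose its probability is at least $e^{-u}$, where $3\le u\le(\beta\zeta/(8\Lambda))^2$. We claim that

$$Q:=\mathbb P\big(\sigma_{a+1},\sigma_{a+2}\in B_{\sigma_{1:a}},\ d(\sigma_{a+1},\sigma_{a+2})>\varrho-\omega\big)\ge e^{-16u/\zeta}.\tag{5}$$

*Bias of the noise.* Let $j$ satisfy (4). Gaussian integration by parts gives

$$\mathbb E[\langle\xi,v_j\rangle\mid\sigma_1=j]=\beta\,\mathbb E[\psi_j(j)-\psi_j(\sigma_2)\mid\sigma_1=j]\ge\beta(\zeta-2\tau)\ge\tfrac34\beta\zeta.$$

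Given $\sigma_1=j$, the density of $\xi$ is proportional to $p_\xi(j)e^{-\|\xi\|^2/2}$, and $\ln p_\xi(j)$ is concave in $\xi$. By (F1),

$$\mathbb P\big(\langle\xi,v_j\rangle<\beta\zeta/2\mid\sigma_1=j\big)\le e^{-\beta^2\zeta^2/(32\Lambda^2)}\le e^{-2u}.$$

So the event that $\sigma_{a+1}\in B_{\sigma_{1:a}}$ and $\langle\xi,v_{\sigma_{a+1}}\rangle\ge\beta\zeta/2$ has probability at least $e^{-u}-e^{-2u}\ge e^{-u}/2$.

*Shift of the noise.* Let $s=8u/\zeta$ and $\xi_j=\xi+(s/\beta)v_j$. Write $p_\xi(A)$ for the product of the weights of the entries of $A$. Apply the identity $\mathbb E\Phi(\xi+v)=\mathbb E[\Phi(\xi)e^{\langle\xi,v\rangle-\|v\|^2/2}]$ to each term below, and restrict to the preceding event:

$$\sum_A\sum_{j\in B_A}\mathbb E\big[p_{\xi_j}(A)\,p_{\xi_j}(j)\big]\ge\frac{e^{-u}}2\exp\Big(\frac{s\zeta}2-\frac{s^2\Lambda^2}{2\beta^2}\Big)\ge\frac{e^{2u}}2.\tag{6}$$

*Effect on the weights.* Let $N_j=\{i:d(i,j)\le\varrho-\omega\}$. We have $p_{\xi_j}(i)=p_\xi(i)e^{s\psi_j(i)}/Z_j$, with normalizer $Z_j\ge\max\{1,e^{s(1-\tau)}p_\xi(N_j)\}$. For $j\in B_A$, this gives

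$$p_{\xi_j}(A)\,p_{\xi_j}(j)\le e^{(a+1)s\tau}\,p_\xi(A)\,p_\xi(j)\min\{e^s,1/p_\xi(N_j)\},$$

and $(a+1)s\tau\le u$.

Fix $\xi$ and $A$, and put $\pi_A=\sum_{j\in B_A}p_\xi(j)\,p_\xi(B_A\setminus N_j)$. Let $w$ be the total weight of those $j\in B_A$ with $p_\xi(N_j)<p_\xi(B_A)/2$. Then $\pi_A\ge w\,p_\xi(B_A)/2\ge w^2/2$. Treating these indices and the remaining ones separately,

$$\sum_{j\in B_A}p_\xi(j)\min\{e^s,1/p_\xi(N_j)\}\le2+e^s\sqrt{2\pi_A}.$$

Since $Q=\mathbb E\sum_Ap_\xi(A)\pi_A$, Jensen's inequality bounds the left side of (6) by $e^u(2+e^s\sqrt{2Q})$. As $e^u/2\ge10$, we get $Q\ge e^{-2s}$, which is (5).

*Iteration.* Return to the pattern in the statement, and let $\varrho_l=\varrho-(l-1)\omega$. Let $E_l$ be the event that $\sigma_{a+1},\dots,\sigma_{a+l}$ lie in $B_{\sigma_{1:a}}$ with pairwise distances at least $\varrho_l$. For $A'\in\mathcal I^{a+l-1}$, let $B'_{A'}$ contain those $j$ for which $(A',j)$ meets the conditions defining $E_l$.

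For $l<k$, this is a $\varrho_l$-pattern of order at most $2k-1$, and $\varrho_l\ge\omega$. The event in (5) for this pattern implies $E_{l+1}$. By induction, $\mathbb P(E_l)\ge\exp(-(16/\zeta)^{l-1}u)$ for all $l\le k$. Since $\varrho_l\ge\varrho-\alpha$, the lemma follows. $\square$

### A.3 Single-scale comparison

**Proof of Lemma 5.** Write $\kappa=\kappa_q$ and set

$$\eta=\delta/10,\quad\alpha=\eta^2/11,\quad\zeta=\alpha^3/27,\quad k=\lceil2/\alpha^2\rceil,\quad\beta=\lambda/\eta.$$

Let $\omega,\tau$ be as in Appendix A.2, and put

$$\nu=\lceil32\omega^{-4}\ln(1/\tau)\rceil,\qquad\Lambda=5^\nu/\eta,\qquad u_1=(16/\zeta)^k\ln(1/\zeta).$$

By (F3), there is an integer $N$ with $\ln N\le C_SW^2/\alpha^2$ such that each $\mathcal F(m)$, $m\in Y^{(q)}$, contains an $\alpha$-net $S(m)=\{b_1(m),\dots,b_N(m)\}$, listed with repetitions if necessary. Choose $K_\delta\ge1$ so that $\lambda\ge K_\delta(1+W)$ implies

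$$2W\le\eta\lambda,\qquad\ln N\le\lambda^2,\qquad(16/\zeta)^k(u_1+\ln N)\le\Big(\frac{\beta\zeta}{8\Lambda}\Big)^2.\tag{7}$$

The quantities $1/\alpha$, $1/\zeta$, $k$ and $\nu$ are bounded by powers of $1/\delta$, so $K_\delta\le\exp(\delta^{-C})$ is possible.

*Step 1: discretization.* Let $\mathcal I=\{(y,z):y\in Y,\ z\in S(y)\}$, so that $\ln|\mathcal I|\le2\lambda^2$. Write $i=(y_i,z_i)$ and $c_i=c_{y_i}$.

For fixed $y$, consider the maximum over $f$ of the inner product of $\gamma$ with the error made in rounding $f(y)$ to $S(y)$. This variable is $\alpha$-Lipschitz and has mean at most $2W$. Since $2W+\sqrt2\alpha\lambda\le2\eta\lambda$, (F1) gives

$$\mathbb E\max_{y,f}[c_y+\langle\gamma,f(y)\rangle]\le\mathbb E\max_i[c_i+\langle\gamma,z_i\rangle]+2\eta\lambda.\tag{8}$$

Each $z_i$ equals $f(y_i)$ for some $f\in\mathcal F$. Therefore

$$\operatorname{dist}(z_i,S(m))\le\|y_i-m\|+\alpha\qquad\text{for all }i\in\mathcal I,\ m\in Y^{(q)}.\tag{9}$$

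*Step 2: perturbation.* For $z$ in a unit ball, define

$$g(z)=\frac{(1,z,\|z\|^2)}{\sqrt3},\qquad\phi(z)=\frac1{\sqrt{\nu+1}}\bigoplus_{l=0}^\nu g(z)^{\otimes l}.$$

Both have norm at most one. For $t\in[0,1]$, consider the Gibbs measure of Appendix A.2 with

$$x_i=\big(\sqrt t\,z_i,\ \sqrt{1-t}\,\kappa y_i,\ \eta\phi(z_i),\ \eta\phi(y_i)\big).$$

We claim that $d_z(i,j)=\|z_i-z_j\|$ and $d_y(i,j)=\|y_i-y_j\|$ are resolved. Given $\varrho\in[\omega,2]$, let $\bar w$ be the midpoint of $(\varrho-\omega)^2/4$ and $\varrho^2/4$. These two numbers differ by at least $\omega^2/4$. Define the polynomial

$$\chi(w)=\Pr\big(\mathrm{Bin}(\nu,w)\le\nu\bar w\big),\qquad w\in[0,1].$$

It has degree at most $\nu$, takes values in $[0,1]$, and the absolute values of its coefficients sum to at most $3^\nu$. By Hoeffding's inequality, $\chi(w)\ge1-\tau$ for $w\le(\varrho-\omega)^2/4$, and $\chi(w)\le\tau$ for $w\ge\varrho^2/4$.

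Now $\|z-z_j\|^2/4$ is the inner product of $g(z)$ with $\frac{\sqrt3}4(\|z_j\|^2,-2z_j,1)$, a vector of norm at most $1.07$. Hence $\chi(\|z-z_j\|^2/4)$ is the inner product of $\phi(z)$ with a vector of norm at most $\sqrt{\nu+1}\,(3.21)^\nu\le5^\nu$. This proves the claim for $d_z$, and the same argument applies to $d_y$.

*Step 3: expanding pairs are rare.* We show that, for each $t$,

$$\mathbb P\big(d_z(\sigma_1,\sigma_2)\ge\kappa\,d_y(\sigma_1,\sigma_2)+10\alpha\big)\le\alpha.\tag{10}$$

Suppose not, and round both distances down to multiples of $\alpha$. There are at most $9/\alpha^2$ outcomes. So there are $r,\rho\in\alpha\mathbb Z\cap[0,2]$ with

$$\rho\ge\kappa r+9\alpha\tag{11}$$

for which the symmetric relation

$$i\sim j\iff r\le d_y(i,j)\le r+\alpha\ \text{ and }\ d_z(i,j)\ge\rho$$

satisfies $\mathbb P(\sigma_1\sim\sigma_2)\ge3\zeta$.

Call $j$ *typical* if $\mathbb P(\sigma_2\sim j\mid\sigma_1=j)\ge\zeta$. With probability at least $3\zeta-2\zeta=\zeta$, the samples $\sigma_1,\sigma_2$ are related and both typical. A typical index satisfies (4) for both $(d_y,r)$ and $(d_z,\rho)$.

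We will twice use the following identity, for points $w_1,\dots,w_l$ with mean $\bar w$ and any point $p$:

$$\frac1l\sum_{h}\|w_h-p\|^2=\|\bar w-p\|^2+\frac1{2l^2}\sum_{h,h'}\|w_h-w_{h'}\|^2.\tag{12}$$

For a tuple $A$, let $m_A$ be the average of the $y_i$ over its entries. We first find $a\le\min\{q,k\}$ such that, with probability at least $e^{-u_1}$, the tuple $A=\sigma_{1:a}$ and the index $j=\sigma_{a+1}$ satisfy

$$j\text{ is typical},\qquad j\sim i\text{ for all entries }i\text{ of }A,\qquad\|y_j-m_A\|\le\frac{\kappa r}{\sqrt2}+3\alpha.\tag{13}$$

If $r=0$, take $a=1$. Otherwise $r\ge\alpha$, and we take $a=\min\{q,k\}$. For typical $j$, let $B_j$ be the set of typical $i\sim j$, and let $B_j$ be empty for the other $j$. This is an $r$-pattern of order one for $d_y$.

Apply Lemma 8 to it with $u=\ln(1/\zeta)$ and $l=a$, as (7) permits, and use exchangeability to relabel the samples. With probability at least $e^{-u_1}$, the first two conditions of (13) hold, and the entries of $A$ have pairwise $d_y$-distances at least $r-\alpha$. On this event, (12) together with $1/a\le1/q+1/k$ and $r\le2$ gives

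$$\|y_j-m_A\|^2\le(r+\alpha)^2-\frac12\Big(1-\frac1a\Big)(r-\alpha)^2\le\frac{\kappa^2r^2}2+\frac2k+3r\alpha+\alpha^2\le\Big(\frac{\kappa r}{\sqrt2}+3\alpha\Big)^2.$$

This establishes (13).

Since $m_A\in Y^{(q)}$, inequality (9) applies with $m=m_A$. By the pigeonhole principle, there is a fixed $\ell\le N$ for which the sets

$$B_A=\Big\{j\text{ typical}:\ j\sim i\text{ for all entries }i\text{ of }A,\ \ \|z_j-b_\ell(m_A)\|\le\frac{\kappa r}{\sqrt2}+4\alpha\Big\}$$

satisfy $\mathbb P(\sigma_{a+1}\in B_{\sigma_{1:a}})\ge e^{-u_1}/N$. These sets form a $\rho$-pattern for $d_z$.

By (7), Lemma 8 applies with $u=u_1+\ln N$ and $l=k$. In particular, some ball of radius $\kappa r/\sqrt2+4\alpha$ contains $k$ points with pairwise distances at least $\rho-\alpha$. By (12),

$$\Big(\frac{\kappa r}{\sqrt2}+4\alpha\Big)^2\ge\frac12\Big(1-\frac1k\Big)(\rho-\alpha)^2\ge\frac{(\rho-\alpha)^2}2-\alpha^2.$$

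Hence $\rho\le\kappa r+(1+5\sqrt2)\alpha$. This contradicts (11) and proves (10).

*Step 4: interpolation.* Let $\Psi(t)=\beta^{-1}\mathbb E\ln\sum_i\exp(\beta(c_i+\langle\xi,x_i\rangle))$. This function is continuous on $[0,1]$. For $0<t<1$, Gaussian integration by parts gives

$$\Psi'(t)=\frac\beta4\,\mathbb E\big[d_z(\sigma_1,\sigma_2)^2-\kappa^2d_y(\sigma_1,\sigma_2)^2\big].$$

The integrand is at most $4$ on the event in (10), and at most $40\alpha$ outside it. Thus $\Psi'(t)\le11\alpha\beta=\eta\lambda$.

The perturbation is centered and independent of the other components, so $\Psi(1)\ge\mathbb E\max_i[c_i+\langle\gamma,z_i\rangle]$. Its variance at each index is at most $2\eta^2$, so

$$\Psi(0)\le\mathbb E\max_y[c_y+\kappa\langle\gamma,y\rangle]+2\eta\sqrt{\ln|\mathcal I|}+\frac{\ln|\mathcal I|}\beta\le\mathbb E\max_y[c_y+\kappa\langle\gamma,y\rangle]+5\eta\lambda.$$

Together with (8), the total error is at most $8\eta\lambda\le\delta\lambda$. $\square$

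### A.4 Optimal chain rule

**Proof of Theorem 3.** The case $L=0$ is trivial, so assume $L=1$. Replacing each $f$ by $f-f(y_0)$ leaves $L$ and $R$ unchanged and costs at most $G(\mathcal F(y_0))$. We may therefore assume $f(y_0)=0$ for all $f$. Write $\kappa=\kappa_q$.

*Small $R$.* Suppose $R\le\varepsilon/14$, and fix $f_0\in\mathcal F$. By the diameter bound in (F2), the members of $\mathcal F-f_0$ are $\sqrt{2\pi}R$-Lipschitz. This class has the same value of $R$. Then (F2) and Proposition 2 give

$$G(\mathcal F(Y))\le G(Y)+2e\sqrt{2\pi}\,R\,G(Y)+9RD(Y)\le(1+\varepsilon)G(Y)+9RD(Y).$$

From now on $R>\varepsilon/14$, so that $1+R\le15R/\varepsilon$.

*Selection of levels.* Let $M=\lceil8C_T/\varepsilon\rceil$ and $\delta=2^{-M/2}$. Let $n_0\ge0$ be the least integer with $2^{n_0/2}\ge K_\delta(1+R)$. Take the partitions of (F4). For every $y$, choose $a(y)\in\{n_0,\dots,n_0+M-1\}$ such that

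$$\sum_{n\in\{a(y),\,a(y)+M,\,\dots\}}2^{n/2}D(A_n(y))\le\frac{C_TG(Y)}M\le\frac\varepsilon8G(Y).\tag{14}$$

Group the points according to $a(y)$ and the cell $A_{a(y)}(y)$. There are at most $2^{2^{n_0+M}}$ groups. Since $\|f(y)\|\le D(Y)$, fact (F1) gives

$$G(\mathcal F(Y))\le\max_{\text{groups }Y'}G(\mathcal F(Y'))+2^{1+M/2}K_\delta(1+R)D(Y).\tag{15}$$

*Induction on a tree.* Fix a group $Y'$ with index $a$. Its nonempty intersections with the cells at levels $a,a+M,\dots$ form a tree with root $Y'$. Because $Y$ is finite and (14) holds, all sufficiently deep nodes are singletons. For a node $V$ at level $n$, choose $y_V\in V$ and define

$$w_V=2^{n/2}D(V),\qquad X_V=\max_{y\in V,\,f}\langle\gamma,f(y)-f(y_V)\rangle,\qquad X'_V=\kappa\max_{y\in V}\langle\gamma,y-y_V\rangle.$$

Let $\Gamma_V$ be the largest sum of the weights $w$ along a descending path starting at $V$. Thus $\Gamma_V=w_V+\max_U\Gamma_U$, where $U$ ranges over the children of $V$. We claim that

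$$\mathbb EX_V\le\kappa G(V)+8\Gamma_V-5w_V.\tag{16}$$

For a singleton, all terms vanish. Let $V$ be a node at level $n$ with $D(V)>0$, whose children satisfy (16). Put $\lambda=2^{(n+M)/2}$. There are at most $e^{\lambda^2}$ children, and $w_U=\lambda D(U)$ for each of them.

By (F1), an $\ell$-Lipschitz variable satisfies $\mathbb E(\pm(X-\mathbb EX)-2\lambda\ell)_+\le\ell e^{-2\lambda^2}$. The variables $X_U$ and $X'_U$ are Lipschitz with constants $D(U)$ and $\kappa D(U)$, and $\mathbb EX'_U=\kappa G(U)$. Set $c_U=\kappa G(U)-3w_U$. Summing over the children and using $2\kappa\le3$, we get

$$\mathbb E\max_U(X_U-\mathbb EX_U-2w_U)_+\le D(V),\qquad\mathbb E\max_U(c_U-X'_U)_+\le D(V).\tag{17}$$

We have $X_V\le\max_U[\max_f\langle\gamma,f(y_U)-f(y_V)\rangle+X_U]$. The induction hypothesis gives $\mathbb EX_U+2w_U\le c_U+8(\Gamma_V-w_V)$. The first part of (17) then yields

$$\mathbb EX_V\le\mathbb E\max_{U,f}\big[c_U+\langle\gamma,f(y_U)-f(y_V)\rangle\big]+8(\Gamma_V-w_V)+D(V).$$

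Apply Lemma 5 to the points $(y_U-y_V)/D(V)$, the offsets $c_U/D(V)$, and the maps

$$p\mapsto\frac{f(y_V+D(V)p)-f(y_V)}{D(V)}.$$

If $p$ is an average of at most $q$ of these points, then $\|p\|\le1$ and $y_V+D(V)p\in Y^{(q)}$. So the hypotheses hold with $W=R$. Since $\delta\lambda D(V)=w_V$, we obtain

$$\mathbb E\max_{U,f}\big[c_U+\langle\gamma,f(y_U)-f(y_V)\rangle\big]\le\mathbb E\max_U\big[c_U+\kappa\langle\gamma,y_U-y_V\rangle\big]+w_V.$$

Finally, $X'_V=\max_U[\kappa\langle\gamma,y_U-y_V\rangle+X'_U]$. By the second part of (17), the last expectation is at most $\kappa G(V)+D(V)$. As $D(V)\le w_V$, these three bounds prove (16).

*Conclusion.* At the root, (14) and (16) give

$$G(\mathcal F(Y'))\le\mathbb EX_{Y'}+G(\mathcal F(y_{Y'}))\le(\kappa+\varepsilon)G(Y)+RD(Y).$$

Substituting into (15) proves (2) with $C_\varepsilon=9+30\cdot2^{M/2}K_\delta/\varepsilon$. This is at most $\exp(\exp(C/\varepsilon))$ for a universal $C$. $\square$

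**Proof of Theorem 4.** For $q=\infty$, take $\mathcal F$ to contain only the identity. For finite $q$, let $Y=\{e_1,\dots,e_N\}$ be the standard basis of $\mathbb R^N$, and let $\mathcal F$ consist of the $1$-Lipschitz maps

$$f_l(p)=(\kappa_q-\|p-e_l\|)_+\,e_l,\qquad l=1,\dots,N.$$

A point $p\in Y^{(q)}$ is a probability vector with at most $q$ nonzero coordinates, so $\|p\|^2\ge1/q$. If $p_l=0$, then $\|p-e_l\|^2\ge1+1/q$, and hence $f_l(p)=0$.

For $p,p'\in Y^{(q)}$, the differences $f_l(p)-f_l(p')$ therefore take at most $2q+1$ values. By (F1), $R\le\sqrt{2\ln(2q+1)}$. Moreover, $D(Y)=\sqrt2$ and $G(\mathcal F(e_1))\le\kappa_q$. On the other hand, $f_l(e_l)=\kappa_qe_l$, so $G(\mathcal F(Y))\ge\kappa_qG(Y)$. Inequality (1) thus implies

$$(\kappa_q-C_1)\,G(Y)\le2C_2\sqrt{\ln(2q+1)}+\kappa_q.$$

Since $G(Y)\to\infty$ as $N\to\infty$, we must have $C_1\ge\kappa_q$. $\square$

### A.5 Composed and shared layers

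**Proof of Corollary 6.** Apply Theorem 3 at each layer, with $q=\infty$ and accuracy $\varepsilon/(2J)$. Then use $(1+\varepsilon/(2J))^J\le e^{\varepsilon/2}\le1+\varepsilon$. $\square$

**Proof of Corollary 7.** We follow the decomposition of D'Eramo et al. (2020). Let $Y_0=\prod_t\mathcal W_t(\mathbf x_t)$ and $Y_1=\mathcal H(Y_0)$. Both sets contain $0$, and

$$G(Y_0)=\sum_tG(\mathcal W_t(\mathbf x_t)),\qquad D(Y_0)\le2b\sqrt{nT},\qquad D(Y_1)\le2L_{\mathcal H}b\sqrt{nT}.$$

The class $\mathcal F^T$ of tuples of heads has Lipschitz constant at most $L_{\mathcal F}$. Its suprema split over the tasks. For $y=(y_t)_t$ and $y'=(y'_t)_t$,

$$\mathbb E\sup_{\mathbf f\in\mathcal F^T}\langle\gamma,\mathbf f(y)-\mathbf f(y')\rangle\le R_{\mathcal F}\sum_t\|y_t-y'_t\|\le\sqrt T\,R_{\mathcal F}\|y-y'\|.$$

Apply Corollary 6 with $J=2$, the classes $\mathcal H$ and $\mathcal F^T$, and both base points equal to $0$. Dividing by $nT$ gives the claim. $\square$
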